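# The Communication Cost of Diffusing Private Data over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user can spread private data over a social network so that accuracy degrades with distance and no coalition gets a weaker privacy guarantee than its most trusted member. The known mechanism for this task passes a random list of real vectors from friend to friend. In this paper, we ask how many bits an edge of the network must carry. Suppose that the data lie in $\mathbb R^n$, the privacy levels range over $[\underline\epsilon,\bar\epsilon]$, and every mean-squared error must be within a factor $1+\alpha$ of the optimum. We prove that, as $\alpha\to0$, the worst-case cost is
$$(1+o(1))\,(n+1)\ln(\bar\epsilon/\underline\epsilon)\,\log_2(1/\alpha)\quad\text{bits per edge}.$$
The coefficient is the expected number of jumps of the process of Koufogiannis and Pappas. The lower bound covers all interactive randomized protocols, and it arises because distant users must agree on *when* the response changes. The upper bound is attained by a single bit string that relays only truncate, in which the time of a jump also encodes its $n$ coordinates. For a fixed set of levels, we determine the cost within a factor of two in every dimension.

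## I. Introduction

People trust their friends more than the friends of their friends. Koufogiannis and Pappas [1] turned this observation into a mechanism. Each user receives a noisy copy of the owner's data, at a privacy level set by her distance from the owner. Every copy is optimally accurate, and the copies are correlated so that pooling them gains nothing over the best one.

The noise in [1] is a jump process indexed by the privacy level. It has only $(n+1)\ln(\bar\epsilon/\underline\epsilon)$ jumps on average, so a sample has a short description. This permits a decentralized implementation in which each user trims the sample and hands it on.

However, the description consists of real numbers, whereas links carry bits. It is not clear how precisely the jumps need to be described, or whether they need to be sent at all. A relay could, for example, generate the noise for the next hop herself, perhaps with the help of public randomness. We therefore ask for the least communication with which *any* protocol can be coalition-proof and nearly optimal for every user.

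Release at several privacy levels goes back to Xiao, Tao, and Chen [3] and, in differential privacy, to work such as [2]. Recent papers extend it to other mechanisms and to requests in arbitrary order [4], [5]. These results concern the existence and the sampling of correlated responses. A separate line of research compresses a mechanism with a single privacy level. Shahmiri, Ling, and Li [7] realize scalar Laplace noise with finitely many bits, at an overhead that is logarithmic in the inverse of the privacy slack. Liu et al. [8] compress general mechanisms with a constant-factor loss of privacy, and Feldman and Talwar [9] do so using pseudorandom generators.

Besides [1], the nearest work is that of Girgis et al. [6], in which analysts refine one public output with keys. It bounds the randomness needed for estimating distributions on finite alphabets, up to constant factors. To our knowledge, the communication needed to *coordinate* nearly optimal responses across a network has not been studied. We determine it, including the leading constant. Two classical ideas are used: the argument behind Wyner's common information [10] and the digit-reversal sequence of van der Corput [11].

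Section II gives the model and states the problem. Section III presents the results and the protocol, and Section IV evaluates the bounds in two examples. All proofs are in the Appendix.

## II. Problem Formulation

Informally, one user, Alice, holds private data and wants every other user to obtain a nearly optimal approximation of it. Only neighbors can talk in private, and we count the bits that they exchange.

### A. System Model

Let $G$ be a finite graph in which Alice holds $u\in\mathbb R^n$. Every other user $j$ has a publicly known level $\epsilon(j)\in[\underline\epsilon,\bar\epsilon]$, and we write $L=\ln(\bar\epsilon/\underline\epsilon)>0$. We assume that each user is reached from Alice by a path along which the levels do not increase. This holds if the level is a decreasing function of shortest-path distance, and it holds in every ego-network.

A *protocol* has two stages.

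1. Alice publishes a *post* $S$, free of charge. It may contain public randomness and real numbers that depend on $u$.
2. Neighbors exchange bits, using private coins and any number of rounds. Each edge carries a two-party protocol in the standard sense [14]: the post and the earlier bits on the edge determine who speaks next and when the conversation ends. Timing carries no information.

The *view* of user $j$ consists of $S$, her coins, and the bits on her edges. From it she computes her response $y_j$. There are no secrets shared in advance. The free post removes the cost of locating $u$ coarsely in the unbounded space $\mathbb R^n$.

We say that an edge *splits* the levels $\epsilon_0<\dots<\epsilon_m$ if its removal disconnects $G$ and each side contains a user of each of these levels. An example is an edge at Alice, when she sits in the middle of a path and levels depend on distance.

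### B. Differential Privacy

We use the metric form of differential privacy, which is the condition imposed in the proofs of [1]. The Euclidean norm is denoted by $|\cdot|$.

**Definition 1 (Lipschitz privacy [2], [12]).** A release $W$ is *$\epsilon$-private* if $\mathbb P_u(W\in E)\le e^{\epsilon|u-u'|}\,\mathbb P_{u'}(W\in E)$ for all $u,u'$ and all measurable $E$.

The Laplace density and its Fourier transform are
$$f_\epsilon(v)=c_n\epsilon^ne^{-\epsilon|v|},\qquad \hat f_\epsilon(\xi)=(1+|\xi|^2/\epsilon^2)^{-(n+1)/2}.$$
Adding noise with this density is $\epsilon$-private and has mean-squared error $n(n+1)/\epsilon^2$. This error is optimal; see [13] for additive noise and Lemma 7 in general.

Let $g_s$ be the density with Fourier transform $s^2/(s^2+|\xi|^2)$. It is a mixture of centered Gaussians, is positive and continuous away from the origin, and has exponential moments of every order below $s$.

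**Theorem 2 (The private process [1]).** *For $a<b$, let $\kappa_{a,b}$ be the compound Poisson law whose intensity has density $(n+1)\int_a^bg_s\,ds/s$. Then $f_a=f_b*\kappa_{a,b}$.*

In this form, the theorem is the identity
$$\ln\frac{\hat f_a(\xi)}{\hat f_b(\xi)}=-(n+1)\int_a^b\frac{|\xi|^2}{s^2+|\xi|^2}\,\frac{ds}{s}.\tag{1}$$
The law $\kappa_{a,b}$ is symmetric, has an atom of mass $(a/b)^{n+1}$ at the origin, and is otherwise absolutely continuous. The process of [1] obtains the noise at level $a$ by adding an independent $\kappa_{a,b}$ increment to the noise at level $b$.

### C. A Rounding Scheme

The direct way to digitize this process is to round it. Restrict the levels to a geometric grid of ratio $1+\Theta(\alpha)$, post the noisiest response, and round each nonzero increment to precision $\Theta(\sqrt\alpha)$. A user's noise has mean zero and is independent of the increments below her level. Hence her mean-squared error grows by a factor $1+O(\alpha)$.

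To leading order, each jump then takes $\log_2(1/\alpha)$ bits for its time and $\frac n2\log_2(1/\alpha)$ bits for its value. The total is $(1+\frac n2)(n+1)L\log_2(1/\alpha)$, which is quadratic in the dimension.

### D. Diffusion with Finitely Many Bits

**Problem 1.** Given $\alpha\in[0,1)$, design a protocol with the following properties.

- *Privacy:* the joint view of every set $\mathcal A$ of users other than Alice is $\max_{j\in\mathcal A}\epsilon(j)$-private.
- *Performance:* $\mathbb E_u|y_j-u|^2\le(1+\alpha)\,n(n+1)/\epsilon(j)^2$ for all $u$ and $j$.

The *cost* of a protocol is the supremum, over inputs and edges, of the expected number of bits on the edge. Let $B(G,\alpha)$ be the infimum of the costs of all solutions. Let $B(\alpha)$ be the supremum of $B(G,\alpha)$ over networks with levels in $[\underline\epsilon,\bar\epsilon]$.

## III. Main Results

Subsection III-A states the bounds, and Subsection III-B describes the protocol that attains them. Throughout, $n$, $\underline\epsilon$, and $\bar\epsilon$ are fixed, $\alpha\to0$, and $\lambda=\ln(1/\alpha)$.

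### A. The Number of Bits per Edge

**Theorem 3.** *For every $n\ge1$,*
$$\lim_{\alpha\to0}\frac{B(\alpha)}{\log_2(1/\alpha)}=(n+1)L.$$
*In particular:*

- *The upper bound is attained by one string, generated by Alice without knowledge of the network, which relays only truncate. The post then takes $O(\log(2+|u|)+\lambda)$ bits in expectation.*
- *The lower bound holds on a path with Alice in the middle and levels that decay exponentially with hop distance.*

Thus the jump rate $n+1$, computed in [1] for one particular process, is a constant of the problem itself. The rounding scheme is wasteful by a factor of exactly $1+n/2$.

The reason for the lower bound is as follows. Two users of equal level must hold nearly equal responses, since otherwise pooling them would be more accurate than privacy allows. Near-optimality also forces the response to jump at rate $n+1$ in $\ln\epsilon$. It makes the jumps unpredictable from the less accurate responses, down to a resolution of about $\alpha$. The two sides of an edge must therefore share about $\log_2(1/\alpha)$ bits for each jump.

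The path in Theorem 3 grows as $\alpha\to0$. For a fixed network the times of the jumps are cheap, but their values are not.

**Theorem 4.** *Let $G$ be a fixed network with distinct levels $\epsilon_0<\dots<\epsilon_m$, where $m\ge1$, and let*
$$\Lambda=\sum_{k=1}^m\left(1-(\epsilon_{k-1}/\epsilon_k)^{n+1}\right).$$
*Then $B(G,\alpha)\le(\Lambda+o(1))\log_2(1/\alpha)$. If some edge splits the levels, then $B(G,\alpha)\ge(\Lambda/2-o(1))\log_2(1/\alpha)$.*

Here $\Lambda$ is the expected number of times that the response of [1] changes between consecutive levels. For $n=1$, rounding the increments as in Subsection II-C matches the lower bound. A solution for $\alpha=0$ is a solution for every $\alpha>0$, so we also obtain the following.

**Corollary 5.** *If an edge splits two distinct levels, no protocol of finite cost solves Problem 1 with $\alpha=0$.*

### B. Algorithmic Implementation

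We generate the noise in order of increasing level and perturb the laws of its increments. Fix levels $1=a_0<\dots<a_N$ and finite measures $\mu_1,\dots,\mu_N$ on $\mathbb R^n$, where $\mu_k$ may depend on the earlier increments $D_1,\dots,D_{k-1}$. Draw $V_0\sim f_1$. At step $k$, draw $D_k$ from the law proportional to $f_{a_k}(V_{k-1}+x)\,\mu_k(dx)$ and set $V_k=V_{k-1}+D_k$. Define
$$Z_k(v)=\frac{1}{f_{a_{k-1}}(v)}\int f_{a_k}(v+x)\,\mu_k(dx).$$
The choice $\mu_k=\kappa_k:=\kappa_{a_{k-1},a_k}$ gives $Z_k\equiv1$ and recovers the process of [1]. The next proposition shows that other choices are safe if their errors cancel along every path.

**Proposition 6.** *Let $\gamma\le1/8$. Suppose that, for every $k$ and all values $x_1,\dots,x_k$ of the increments, $Z_k\ge1-\gamma$ and the function*
$$\Psi_k(v)=\sum_{i=1}^k\ln Z_i(v+x_1+\dots+x_{i-1})$$
*is $\gamma$-Lipschitz. Then, with $C$ depending only on $n$:*

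1. *The release $(u+V_0,D_1,\dots,D_k)$ is $(1+\gamma)a_k$-private.*
2. $\mathbb E|V_k|^2\le(1+C\gamma)\,n(n+1)/a_k^2$.
3. $\mathbb P(D_k\in dx\mid D_1,\dots,D_{k-1})\le(1+C\gamma)\,e^{\gamma|x|}\mu_k(dx)$.

We use this freedom to confine most jumps at step $k$ to a coarse lattice $\mathbb Z^n+z_k$. Write $k=\sum_{i\ge0}k_i2^{ni}$ in base $2^n$, read each digit $k_i$ as a vector in $\{0,1\}^n$, and put
$$z_k=\sum_{i\ge0}2^{-i-1}k_i.$$
Each of these lattices approximates the jump law poorly, but consecutive ones interleave into a fine lattice. Given its time, a lattice jump takes only $O(1)$ further bits.

The parameters are
$$\gamma=\alpha/\lambda,\qquad\tau=\alpha/\lambda^4,\qquad J=\lceil\lambda\rceil,\qquad N=\lfloor L/\tau\rfloor,\qquad a_k=e^{k\tau}.$$
We rescale the data so that $\underline\epsilon=1+\gamma$.

Fix $\eta\in(0,1)$. Choose a smooth $\varphi\ge0$ with compact support in $\mathbb R^n\setminus\{0\}$, such that $\varphi<(n+1)g_1$ on its support and $\int\varphi\ge n+1-\eta$. Put $\varphi_t(x)=e^{nt}\varphi(e^tx)$ and $q=e^{-(n+1)\tau}$.

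The one-jump term of $\kappa_k$ has density $q(n+1)\int_{a_{k-1}}^{a_k}g_s\,ds/s$. By scaling and the continuity of $g_1$, this is at least $\tau\varphi_{k\tau}$ for all $k$ once $\tau$ is small. Hence
$$\rho_k=\kappa_k-q\delta_0-\tau\varphi_{k\tau}(x)\,dx$$
is a nonnegative measure. Its mass is at most $\eta\tau$, because $1-q\le(n+1)\tau$. The perturbed increment measure is
$$\tilde\kappa_k=q\delta_0+\rho_k+\tau\sum_{x\in\mathbb Z^n+z_k}\varphi_{k\tau}(x)\,\delta_x.\tag{2}$$

> **Algorithm 1.** Generating the string.
>
> 1. Draw $V_0\sim f_1$ and post $u+V_0$, rounded to $\alpha^3\mathbb Z^n$.
> 2. For $k=1,\dots,N$:
>    - Set $\mu_k=\tilde\kappa_k$ if fewer than $J$ increments so far are nonzero, and $\mu_k=\kappa_k$ otherwise.
>    - Draw $D_k$ and update $V_k$ as above.
>    - If $D_k$ comes from the lattice sum in (2), append a record with $k$ and the index of the lattice point.
>    - If $D_k$ is any other nonzero vector, append a record with $k$ and $D_k$ rounded to $\alpha^3\mathbb Z^n$.

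User $j$ is entitled to the records with $k\le k(j):=\lfloor\tau^{-1}\ln(\epsilon(j)/\underline\epsilon)\rfloor$. The string travels along a spanning tree whose levels do not increase away from Alice. Each sender cuts off the records to which the receiver is not entitled. The response $y_j$ is the post plus the sum of the recorded increments.

## IV. Illustrative Examples

We evaluate the bounds on the range of levels $[0.5,15]$ used in [1], for which $L\approx3.40$. The numbers below are coefficients of $\log_2(1/\alpha)$. They omit lower-order terms, which depend on $n$.

### A. Finely Graded Trust

Suppose that a user may have any level in the range, as with weighted distances. Theorem 3 gives the following comparison.

| Data | Rounding scheme | Optimal |
|---|---|---|
| Timestamp ($n=1$) | 10.2 | 6.8 |
| Location ($n=2$) | 20.4 | 10.2 |
| Power signal ($n=20$) | 785.7 | 71.4 |

### B. Hop Distance

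Suppose instead that there are nine geometrically spaced levels, as in the synthetic example of [1], and that some edge splits them. By Theorem 4, the coefficient is $2.29$ for $n=1$, and it lies between $2.88$ and $5.77$ for $n=2$. For $n=20$ it lies between about $4$ and $8$, whereas rounding the increments gives about $80$.

## V. Conclusions

We determined the communication needed to diffuse private data with nearly optimal accuracy and exact resistance to coalitions. In the worst case, an edge carries $\log_2(1/\alpha)$ bits for each jump of the process of [1], to leading order and in every dimension. Interaction, public randomness, and noise generated by the relays cannot reduce this cost. The guarantees are information-theoretic, so the lower bounds do not address computational privacy. The exact constant in Theorem 4 for $n\ge2$ remains open, as does the regime in which $n$ grows with $1/\alpha$.

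## Appendix

Constants $C$ may depend on $n$, on the range of levels, and on $\eta$ and the choices made from it. In Appendix B they may also depend on the fixed levels. Constants $C_0$ do not depend on $\eta$ or those choices. All constants and all $o(\cdot)$ terms are uniform in $k$, in $u$, and in the protocol. Mutual information is measured in nats. Lemmas 7 and 8 are proved in Appendix D.

### A. Proof of Theorem 3

We first analyze Algorithm 1. We then bound the cost of any protocol below by a sum of mutual informations, and finally estimate each term.

*Proof of privacy and performance.* We check the hypotheses of Proposition 6. When $\mu_k=\tilde\kappa_k$, comparison with $\kappa_k$ gives
$$Z_k(v)=1+\tau\,\mathcal E_k[F_{k\tau,v}],\qquad\text{where }\ \mathcal E_k[H]=\sum_{x\in\mathbb Z^n+z_k}H(x)-\int H,$$
and
$$F_{t,v}(x)=e^{n\tau}\varphi_t(x)\,\exp\!\big(-e^t(|v+x|-|v|)\big)\,\exp\!\big(-e^t(1-e^{-\tau})|v|\big).$$
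For $v\neq0$ and $x\ne-v$,
$$\nabla_vF_{t,v}(x)=F_{t,v}(x)\left(e^{t-\tau}\frac v{|v|}-e^t\frac{v+x}{|v+x|}\right).$$

The difference $|v+x|-|v|$ is at most $|x|$ in absolute value. Its $x$-derivatives of order $i\ge1$ are $O(|v+x|^{1-i})$. The last factor of $F_{t,v}$ and its $t$-derivative are bounded by one. Hence $F_{t,v}$, the components of $\nabla_vF_{t,v}$, and their $t$-derivatives lie in the class $\mathcal H(M,-v)$ of Lemma 8, with $M$ independent of $t\in[0,L]$, $\tau\le1$, and $v$.

Lemma 8 now gives, for almost every $v$ and every interval $I\subseteq\{1,\dots,N\}$,
$$|Z_k(v)-1|+|\nabla Z_k(v)|\le C\tau,\qquad\Big|\sum_{k\in I}\nabla Z_k(v)\Big|\le C\tau\lambda.$$
Since $|\nabla\ln Z_k-\nabla Z_k|\le C\tau^2$ and $N\tau\le L$, the locally Lipschitz function $\sum_{k\in I}\ln Z_k$ is $C\tau\lambda$-Lipschitz.

Along any path, the steps that use $\tilde\kappa_k$ form at most $J$ intervals on each of which the argument of $Z_k$ is constant. All other steps have $Z_k\equiv1$. So $\Psi_k$ has Lipschitz constant at most $CJ\tau\lambda=O(\alpha/\lambda^2)$. This is below $\gamma$ for small $\alpha$, and Proposition 6 applies.

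The view of a coalition $\mathcal A$ is a function of $(u+V_0,D_1,\dots,D_k)$ with $k=\max_{j\in\mathcal A}k(j)$. Moreover,
$$(1+\gamma)a_{k(j)}\le\epsilon(j)\le(1+\gamma)e^\tau a_{k(j)}.$$
Privacy follows from part 1 of the proposition. Rounding moves $y_j$ away from $u+V_{k(j)}$ by at most $(N+1)\sqrt n\,\alpha^3=o(\alpha)$. By part 2, the mean-squared error is at most $(1+o(\alpha))\,n(n+1)/\epsilon(j)^2$. ∎

*Proof of the upper bound.* A record consists of a continuation bit, a type bit, the index $k$, and a value. One more bit ends the string. A lattice record takes $\log_2N+C=(1+o(1))\log_2(1/\alpha)$ bits. By Proposition 6(3) and Lemma 8(b), the expected number of lattice records is at most
$$(1+o(1))\,\tau\sum_{k=1}^N\ \sum_{x\in\mathbb Z^n+z_k}\varphi_{k\tau}(x)\le(n+1)L+o(1).$$

With a prefix code of logarithmic length for the integers, any other record with value $x$ takes at most $C_0\lambda(1+|x|)$ bits. The compound Poisson series gives $\int_{x\ne0}e^{|x|/2}\kappa_k(dx)\le C_0\tau$. By Cauchy–Schwarz,
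$$\int(1+|x|)e^{\gamma|x|}\rho_k(dx)\le C_0\sqrt\eta\,\tau.\tag{3}$$
The records drawn from the measures $\rho_k$ therefore take at most $C_0\sqrt\eta\,\lambda$ bits in expectation.

It remains to count the records after the $J$-th jump. Given the earlier increments, each step jumps with probability at most $C\tau$ and adds at most $C\lambda\tau$ bits in expectation. By Markov's inequality, $J$ jumps occur with probability at most $C/J$. These records thus take at most $C\lambda/J\le C$ bits in expectation.

Altogether, $\limsup B(\alpha)/\log_2(1/\alpha)\le(n+1)L+C_0\sqrt\eta$, and $\eta$ is arbitrary. The same prefix code gives the stated length of the post. ∎

*Reduction to mutual information.* Consider any solution of Problem 1 and an edge that splits $\epsilon_0<\dots<\epsilon_m$. Let $Y_k$ and $Y_k'$ be the responses of users of level $\epsilon_k$ on Alice's side and on the far side, respectively. Draw the data at random, $U\sim f_{\alpha\epsilon_0}$. In the lower-bound proofs, put $a_k=(1+\alpha)\epsilon_k$.

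Given an $\epsilon_k$-private release, the posterior density of $U$ has an $a_k$-Lipschitz logarithm. Indeed, the log-likelihood ratios $\ln(d\mathbb P_u/d\mathbb P_0)$ are almost surely $\epsilon_k$-Lipschitz on $u\in\mathbb Q^n$, and they extend to all $u$ by continuity. The prior adds at most $\alpha\epsilon_0$ to the Lipschitz constant. So Lemma 7 applies to the posterior, centered at any function of the release and scaled by $a_k$.

The performance requirement gives
$$a_k^2\,\mathbb E|U-Y_k|^2\le(1+7\alpha)\,n(n+1),\tag{4}$$
and likewise for $Y_k'$. The pair $(Y_k,Y'_k)$ is $\epsilon_k$-private. By Lemma 7, its posterior mean $\hat U$ satisfies $a_k^2\,\mathbb E|U-\hat U|^2\ge n(n+1)$. By orthogonality and (4), both $a_k^2\,\mathbb E|Y_k-\hat U|^2$ and $a_k^2\,\mathbb E|Y'_k-\hat U|^2$ are at most $C\alpha$. The scaled increments $D_k=a_k(Y_k-Y_{k-1})$ and $D_k'=a_k(Y'_k-Y'_{k-1})$ therefore satisfy
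$$\mathbb E|D_k-D_k'|^2\le C\alpha.\tag{5}$$

Let $T$ be the transcript on the edge. Given $S$, the event $T=t$ is the intersection of a condition on the data and coins of Alice's side with a condition on the coins of the far side. Hence $(Y_k)_k$ and $(Y'_k)_k$ are independent given $(S,T)$. Their mutual information given $S$ is then at most the entropy of $T$ given $S$. Since transcripts are prefix-free, this entropy is at most $\ln2$ times the expected length of $T$. With $\mathcal F_k=\sigma(S,Y_0,\dots,Y_k)$, the chain rule and data processing give
$$(\ln2)\cdot\text{cost}\ \ge\ \sum_{k=1}^mI(D_k;D_k'\mid\mathcal F_{k-1}).\tag{6}$$

Fix $k$ and write $D=D_k$, $D'=D'_k$, $\mathcal F=\mathcal F_{k-1}$, and $a=\epsilon_{k-1}/\epsilon_k$. Let $\pi^-$ be the density of $a_k(U-Y_{k-1})$ given $\mathcal F$. Let $\pi^+$ be the density of $a_k(U-Y_k)$ given $\mathcal F_k$. The tower property reads
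$$\pi^-=\mathbb E[\pi^+(\cdot-D)\mid\mathcal F].\tag{7}$$
A bar denotes the average over orthogonal transformations, and $\|H\|_{1,1}=\|H\|_1+\|\nabla H\|_1$. Each $\mathcal F_i$ is generated by an $\epsilon_i$-private release, so Lemma 7 and (4) give
$$\mathbb E\|\bar\pi^--f_a\|_1+\mathbb E\|\bar\pi^+-f_1\|_1\le C\alpha,\tag{8}$$
$$\mathbb E\|\pi^--f_a\|_{1,1}^2+\mathbb E\|\pi^+-f_1\|_{1,1}^2\le C\alpha.\tag{9}$$

Finally, for any set $E$ of pairs and any $\beta\ge1$, the Donsker–Varadhan inequality with test function $\mathbf 1_E\ln\beta$ gives
$$I(X;X')\ge\mathbb P_{X,X'}(E)\ln\beta-\beta\,(\mathbb P_X\otimes\mathbb P_{X'})(E).\tag{10}$$

*Proof of the lower bound.* Let $m=\lceil1/(\alpha\lambda)\rceil$ and now put $\tau=L/m$. Then $\tau\to0$, $\alpha=o(\tau)$, and $\ln(1/\tau)\sim\lambda$. Take the path with $m+1$ users on each side of Alice, with level $\bar\epsilon e^{-(d-1)\tau}$ at distance $d$. An edge at Alice splits these levels, and $a=e^{-\tau}$.

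For $s>0$, let $K_s(x)\in[0,2]$ be the average of $1-e^{i\xi\cdot x}$ over the sphere $|\xi|=s$. The average of $|e^{i\xi\cdot x}-1|^2$ over this sphere is $2K_s(x)$. Taking characteristic functions in (7), we get
$$\hat\pi^-=\mathbb E\Big[\hat\pi^++(e^{i\xi\cdot D}-1)\hat f_1+(e^{i\xi\cdot D}-1)(\hat\pi^+-\hat f_1)\,\Big|\,\mathcal F\Big].$$
Put
$$r_s=1-\hat f_a(s)/\hat f_1(s),\qquad R_s=\mathbb E\,\big|\mathbb E[K_s(D)\mid\mathcal F]-r_s\big|.$$
By (1), $0\le r_s\le(n+1)\tau$, and $r_s=(n+1)\tau s^2/(1+s^2)+O(\tau^2)$ uniformly in $s$.

Average the identity for $\hat\pi^-$ over $|\xi|=s$. The spherical averages of $\hat\pi^\pm$ are controlled by (8), and the last term by Cauchy–Schwarz and (9). This gives
$$\hat f_1(s)R_s\le C\alpha+C\sqrt{\alpha\,\mathbb EK_s(D)}\le C\alpha+C\sqrt{\alpha(r_s+R_s)}.$$
Solving for $R_s$ yields
$$R_s\le C(1+s^2)^{n+1}(\alpha+\sqrt{\alpha\tau})=(1+s^2)^{n+1}o(\tau).$$

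Now take $s=|\xi|$ with $\xi\sim N(0,2bI)$, and average over $\xi$. The function $K_s$ becomes $W_b(x)=1-e^{-b|x|^2}$. For each fixed $b>0$ we obtain
$$\mathbb E\,\big|\mathbb E[W_b(D)\mid\mathcal F]-\nu_b\tau\big|=o(\tau),\qquad\nu_b=(n+1)\,\mathbb E\frac{|\xi|^2}{1+|\xi|^2}.\tag{11}$$
The rate $\nu_b$ increases to $n+1$ as $b\to\infty$.

Fix $\eta\in(0,1)$. Choose $b$ with $\nu_b\ge n+1-\eta$, and $\sigma>0$ with $1-e^{-b\sigma^2}=\eta$. Define the events
$$A=\{|D|>\sigma\},\qquad A'=\{|D'|>\sigma/2\},\qquad\Gamma=\{\mathbb E[W_b(D)\mid\mathcal F]\le2(n+1)\tau\}.$$
They have three properties.

- *Jumps occur.* We have $\mathbf 1_A\ge W_b(D)^2-\eta W_b(D)$ and $W_b^2=2W_b-W_{2b}$. So (11) gives $\mathbb P(A)\ge(n+1-(n+3)\eta-o(1))\tau$.
- *They are unpredictable.* Since $\mathbf 1_A\le W_b(D)/\eta$, we have $\mathbb P(A\mid\mathcal F)\le C\tau$ on $\Gamma$. Off $\Gamma$, the quantity $\mathbb E[W_b(D)\mid\mathcal F]$ is at most twice its distance from $\nu_b\tau$. So (11) gives $\mathbb P(A\setminus\Gamma)=o(\tau)$.
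- *They are shared.* By (5), $\mathbb P(A\setminus A')\le C\alpha=o(\tau)$. By (5) and (11), $\mathbb P(A')\le\mathbb P(|D|>\sigma/4)+C\alpha\le C\tau$.

On $\Gamma$, apply (10) conditionally on $\mathcal F$, with the event $A\cap A'$ and $\beta=1/\tau$. Off $\Gamma$, use that mutual information is nonnegative. Then
$$\begin{aligned}I(D;D'\mid\mathcal F)&\ge\mathbb P(A\cap A'\cap\Gamma)\ln(1/\tau)-C\,\mathbb P(A')\\&\ge(n+1-(n+3)\eta-o(1))\,\tau\lambda.\end{aligned}$$
Summing the $m=L/\tau$ terms of (6) and letting $\eta\to0$ completes the proof. ∎

### B. Proof of Theorem 4

*Proof of the upper bound.* Let $\gamma=\alpha/\lambda$, rescale so that $\epsilon_0=1+\gamma$, and use the levels $a_k=\epsilon_k/\epsilon_0$. Write $\kappa_k=q_k\delta_0+p_k(x)dx$. The density $p_k$ is a Gaussian mixture, so it is lower semicontinuous. Hence there is a smooth $\varphi_k$, compactly supported away from the origin, with $0\le\varphi_k\le p_k$ and $\int(p_k-\varphi_k)\le\eta$.

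Define $h$ by $h^n=\alpha/\lambda^2$. Run Algorithm 1 for $m$ steps, always with
$$\mu_k=q_k\delta_0+(p_k-\varphi_k)\,dx+h^n\sum_{x\in h\mathbb Z^n}\varphi_k(x)\delta_x.$$
A user of level $\epsilon_k$ receives the records up to step $k$.

As in Appendix A, Lemma 8(a) gives $|Z_k-1|+|\nabla Z_k|\le Ch^n=o(\gamma)$. Since $m$ is fixed, Proposition 6 yields privacy and performance. Step $k$ produces a lattice record with probability at most $1-q_k+o(1)$. Such a record takes $\log_2(h^{-n})+C=(1+o(1))\log_2(1/\alpha)$ bits. As in (3), the other records take at most $C_0\sqrt\eta\,\lambda$ bits in expectation. Sum over $k$ and let $\eta\to0$. ∎

*Proof of the lower bound.* We use the notation of (6)–(10), which is valid for any list of levels split by the edge. Let $\mu$ be the law of $D$ given $\mathcal F$, and write $\kappa=\kappa_{a,1}=q\delta_0+p(x)dx$ with $q=a^{n+1}$. Put $H=f_1*(\mu-\kappa)$. By (7), (9), and Theorem 2,
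$$\mathbb E\|H\|_{1,1}\le C\sqrt\alpha.$$

For $h\le1$, let $\mathcal N_h$ be the density of $N(0,h^2I)$. Put $\mathcal L=1-\nabla^2$ and $\Phi_h=\mathcal L^{(n-1)/2}\mathcal N_h$. Comparing Fourier transforms gives
$$\mathcal N_h*(\mu-\kappa)=\Phi_h*H-\sum_i\partial_i\Phi_h*\partial_iH.$$
We have $\|\Phi_h\|_{1,1}\le Ch^{-n}$. For odd $n$, this follows by differentiating the Gaussian. For even $n$, we also use $\|\mathcal L^{1/2}\psi\|_1^2\le C\|\psi\|_1\|\mathcal L\psi\|_1$. That inequality follows from
$$\mathcal L^{1/2}\psi=\frac1{2\sqrt\pi}\int_0^\infty(\psi-e^{-t\mathcal L}\psi)\,t^{-3/2}dt$$
and the bound $\|\psi-e^{-t\mathcal L}\psi\|_1\le\min(2\|\psi\|_1,\,t\|\mathcal L\psi\|_1)$.

Choose $h^n=\lambda\sqrt\alpha$, and let $\tilde D$ be $D$ plus independent $N(0,h^2I)$ noise. Its density given $\mathcal F$ is $\tilde p=\mathcal N_h*\mu$. The preceding estimates give $\mathbb E\|\tilde p-\mathcal N_h*\kappa\|_1\le C/\lambda$.

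The set $\{\tilde p>\lambda\}$ has volume at most $1/\lambda$. Since $p$ is integrable, this set has mass $o(1)$ under $\mathcal N_h*p$, whose total mass is $1-q$. Hence
$$\mathbb P(\tilde p(\tilde D)\le\lambda)\ge1-q-o(1).$$
Also, (5) and $h\ge\sqrt\alpha$ give $\mathbb P(|\tilde D-D'|>\lambda h)=o(1)$.

The event $\{\tilde p(\tilde D)\le\lambda,\ |\tilde D-D'|\le\lambda h\}$ thus has probability at least $1-q-o(1)$. Under the product of the conditional marginals, it has probability at most $\lambda(2\lambda h)^n$. Let $\beta$ be the reciprocal of this number, so that $\ln\beta\sim\lambda/2$. By data processing and (10),
$$I(D;D'\mid\mathcal F)\ge I(\tilde D;D'\mid\mathcal F)\ge(1-q-o(1))\,\lambda/2.$$
Summing in (6) proves the lower bound. The case of two split levels gives Corollary 5. ∎

### C. Proof of Proposition 6

The transition densities telescope, so $(V_0,D_1,\dots,D_k)$ has the law
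$$f_{a_k}(v+x_1+\dots+x_k)\,e^{-\Psi_k(v)}\,dv\,\mu_1(dx_1)\cdots\mu_k(dx_k).$$
Substitute $v=y-u$. The reference measure does not depend on $u$, and the logarithm of the density is $(a_k+\gamma)$-Lipschitz in $u$. Since $a_k\ge1$, part 1 follows.

Given the increments, $V_k$ has density proportional to $f_{a_k}(w)e^{-\psi(w)}$, where $|\psi(w)|\le\gamma|w|$. The integral of this function is at least $(1+\gamma)^{-n}$. The conditional density of $V_k$ is therefore at most
$$(1+\gamma)^ne^{\gamma|w|}f_{a_k}(w).\tag{12}$$
Integrating $|w|^2$ against (12) proves part 2.

For part 3, integrate the transition law of $D_k$ against the bound (12) for $V_{k-1}$. The result is at most
$$\frac{(1+\gamma)^n}{1-\gamma}\,\mu_k(dx)\int e^{\gamma|w|}f_{a_k}(w+x)\,dw\le\frac{(1+\gamma)^n}{(1-\gamma)^{n+1}}\,e^{\gamma|x|}\mu_k(dx).\qquad∎$$

### D. Stability and Lattice Sums

The first lemma says that a nearly optimal density is nearly Laplace. The *linear* bound in part (a) is what resolves the times of the jumps at scale $\alpha$ rather than $\sqrt\alpha$.

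**Lemma 7.** *Let $\pi$ be a probability density on $\mathbb R^n$ with finite second moment and a $1$-Lipschitz logarithm. Put $\Delta=\int|x|^2\pi-n(n+1)$. Then $\Delta\ge0$ and, with $C$ depending only on $n$,*

*(a)* $\|\bar\pi-f_1\|_1\le C\Delta$;

*(b)* $\|\pi-f_1\|_1+\|\nabla\pi-\nabla f_1\|_1\le C\sqrt\Delta$.

*Proof.* Write $\pi(r\theta)=f_1(r\theta)w_\theta(r)$ for unit vectors $\theta$. Each $w_\theta$ is nondecreasing and locally Lipschitz. Let $R$ have the Gamma$(n,1)$ law, with distribution function $P$. Let $\langle\cdot\rangle$ denote the average over $\theta$. Put $M(\theta)=\mathbb Ew_\theta(R)$, so that $\langle M\rangle=1$, and put
$$Q=\Big\langle\int_0^\infty P(s)(1-P(s))\,w'_\theta(s)\,ds\Big\rangle.$$
From $w_\theta(R)=w_\theta(0)+\int\mathbf 1_{R>s}\,w'_\theta(s)\,ds$, we get
$$\Delta=\big\langle\operatorname{Cov}(R^2,w_\theta(R))\big\rangle=\Big\langle\int_0^\infty P(1-P)\big(\mathbb E[R^2\mid R>s]-\mathbb E[R^2\mid R\le s]\big)w_\theta'\,ds\Big\rangle.$$
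The difference of conditional expectations is positive and continuous in $s$. It tends to $n(n+1)$ as $s\to0$ and to infinity as $s\to\infty$. Hence $0\le Q\le C\Delta$.

Regard $M$ as a function of $x/|x|$. The same representation of $w_\theta(R)$ gives
$$\|\pi-Mf_1\|_1=\big\langle\mathbb E|w_\theta(R)-M(\theta)|\big\rangle\le2Q.\tag{13}$$
Averaging over orthogonal transformations turns $Mf_1$ into $f_1$ and does not increase the $L^1$ norm. This proves (a).

The left side of (b) is at most $4$, so we may assume $\Delta\le1$. Note that $\pi\le c_n$, because $1\ge\pi(x)\int e^{-|y-x|}dy$. We have $\pi+\partial_r\pi=f_1w'_\theta\ge0$ and $\min(1,s)P'(s)\le CP(s)(1-P(s))$. Therefore
$$\int\min(1,|x|)\,(\pi+\partial_r\pi)\,dx\le C\Delta.\tag{14}$$

Let $\mathbf e=\nabla\pi+\pi x/|x|$. We claim that $\|\mathbf e\|_1\le C\sqrt\Delta$.

- For $n\ge2$, the bound $|\nabla\pi|\le\pi$ gives $|\mathbf e|^2\le2\pi(\pi+\partial_r\pi)$. The claim follows from Cauchy–Schwarz, (14), and $\int\pi/\min(1,|x|)\le C$.
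- For $n=1$, we have $|\mathbf e|=\pi+\partial_r\pi\le2c_1$. So (14) gives $\|\mathbf e\|_1\le Ch+C\Delta/h$ for every $h\in(0,1]$. Optimizing over $h$ proves the claim.

Next,
$$\int_{1\le|x|\le2}|\pi-\bar\pi|\le C\|\mathbf e\|_1.\tag{15}$$
For $n\ge2$, this is the $L^1$ Poincaré inequality on spheres, since $\nabla\pi$ and $\mathbf e$ have the same tangential part. For $n=1$, integrating $(e^r\pi(\pm r))'=e^r|\mathbf e(\pm r)|$ from the origin gives $|\pi(r)-\pi(-r)|\le\|\mathbf e\|_1$.

By (13), (15), and (a), the integral of $|M-1|f_1$ over the shell $1\le|x|\le2$ is at most $C\sqrt\Delta$. Since $M$ depends only on direction, the same bound holds over $\mathbb R^n$ with a larger constant. With (13), this gives $\|\pi-f_1\|_1\le C\sqrt\Delta$. Finally, $\nabla\pi-\nabla f_1=\mathbf e-(\pi-f_1)x/|x|$. ∎

For the second lemma, let $\mathcal H(M,w)$ be the class of functions $H$ on $\mathbb R^n$ with the following properties: $|H|\le M$; $H$ vanishes for $|x|>M$; $H$ is $C^{n+1}$ away from $w$; and its derivatives of each order $i\le n+1$ are bounded by $M\max(1,|x-w|^{-i})$.

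**Lemma 8.** *The following hold with $C$ depending only on $n$, $M$, and $L$.*

*(a) For $H\in\mathcal H(M,w)$, $h\in(0,1]$, and $z\in\mathbb R^n$,*
$$\Big|\sum_{x\in h\mathbb Z^n+z}H(x)-h^{-n}\int H\Big|\le C.$$

*(b) Suppose that $H_t(x)$ is continuously differentiable in $t\in[0,L]$, and that $H_t,\partial_tH_t\in\mathcal H(M,w)$. If $N\tau\le L$, then every interval $I\subseteq\{1,\dots,N\}$ satisfies*
$$\Big|\sum_{k\in I}\mathcal E_k[H_{k\tau}]\Big|\le C\ln(N+1).$$

*Proof.* Let $\chi$ be a smooth cutoff that equals $1$ for $|x|\le1$ and vanishes for $|x|\ge2$. The part $H(x)\chi((x-w)/h)$ contributes $O(1)$ to both terms in (a).

The remaining part $\tilde H$ is $C^{n+1}$ and vanishes for $|x-w|<h$. Its derivatives of order $n+1$ are bounded by $C\max(1,|x-w|^{-n-1})$, so they have $L^1$ norm at most $C/h$. Its Fourier transform is therefore bounded by $Ch^{-1}|\xi|^{-n-1}$. By Poisson summation, $\tilde H$ contributes an error of at most
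$$h^{-n}\sum_{\ell\in\mathbb Z^n\setminus\{0\}}Ch^{-1}(h/|\ell|)^{n+1}\le C.$$
This proves (a).

For (b), call $\{p2^{nj},\dots,(p+1)2^{nj}-1\}$ a block, where $p,j\ge0$ are integers. As $k$ runs through a block, its lowest $j$ digits take all values while the others stay fixed. The lattices $\mathbb Z^n+z_k$ therefore partition a translate of $2^{-j}\mathbb Z^n$. By (a) with $h=2^{-j}$, the sum of $\mathcal E_k[H]$ over a block is $O(1)$.

Every interval $I$ is a disjoint union of at most $C\ln(N+1)$ blocks. This proves (b) for functions that do not depend on $t$. In general,
$$\sum_{k\in I}\mathcal E_k[H_{k\tau}]=\sum_{k\in I}\mathcal E_k[H_0]+\int_0^L\sum_{k\in I:\,k\tau\ge t}\mathcal E_k[\partial_tH_t]\,dt,$$
and each sum on the right is over an interval with a fixed function. ∎
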